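# Online Bayesian phylogenetic inference at polylogarithmic cost per update

Claude

*Autonomous unpublished manuscript*

## Abstract

Genomic surveillance produces sequences one at a time, and each new sequence changes the posterior distribution on trees. Online methods try to update an existing posterior sample instead of recomputing it. Their known guarantees hold as the number of particles tends to infinity, and do not show that updating is cheap.

We prove that it is cheap for densely sampled data. For the Jukes–Cantor posterior with exponential branch length priors, we give an algorithm that reads a new sequence and then updates a posterior sample in polylogarithmic time. The total variation error for the whole tree, including branch lengths, stays below any prescribed inverse polynomial throughout the stream. The same algorithm tracks the marginal likelihood. The true genealogy need not follow the prior, and the number of taxa may be any fixed power of the sequence length, so every site may mutate many times. The proof rests on a local rigidity theorem for phylogenetic posteriors with recurrent mutation.

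## 1 Background and main results

During an outbreak, a phylogenetic analysis is out of date as soon as another genome is sequenced. One would like the cost of including that genome to be essentially independent of the number already analyzed.

Dinh, Darling and Matsen (2018) formulated this problem for Bayesian inference and studied an online phylogenetic sequential Monte Carlo (SMC) algorithm. They proved consistency, and bounded the effective sample size of a single step from below, uniformly in the number of taxa. Both results concern the limit of infinitely many particles, and the constant in the second is exponentially small in the sequence length. Practical online samplers followed (Fourment et al., 2018; Everitt et al., 2020; Gill et al., 2020). To our knowledge, none has a proven bound on the work needed to keep the accumulated error small.

Related results address other parts of the problem. Markov chains on trees can mix slowly (Mossel and Vigoda, 2006), although rapid mixing is known for short branches and sufficiently long sequences (Štefankovič and Vigoda, 2011). Parsimony placement is fast but gives a point estimate (Turakhia et al., 2021). Bryant et al. (2026) update the likelihood of a given tree in logarithmic time. For densely sampled viruses, Wertheim et al. (2022) bound the rate of false splits, and Howard-Snyder et al. (2023) find in simulations that true histories mostly depart from parsimonious ones locally.

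In this paper we show that the posterior itself can be maintained by local updates. Suppose that there are $N\le S^B$ sequences of length $S$, that each is within $\Lambda$ mutations of an earlier one, and that no clone touches more than $\Lambda$ samples and mutations. Under a mild condition on which sites mutate, Theorem 5.1 gives the following.

* A sample from the current posterior can be maintained with total variation error at most $S^{-B}$.
* Each arrival takes $O(S)$ operations to read and index the sequence, and then $\Lambda^{O(1)}$ operations per maintained sample.
* The marginal likelihood, summed over all topologies, can be maintained with relative error $S^{-B}$ at the same cost.

In a birth–death outbreak whose genome-wide mutation rate exceeds its growth rate, $\Lambda=O(\log S)$. Updates then take polylogarithmic time. Run from the first sequence, the algorithm also draws a posterior sample in time $O(NS)$, linear in the size of the alignment.

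Several tools come from elsewhere. Dynamic samplers are known for graphical models on a given graph (Feng, Vishnoi and Yin, 2019; Feng, Guo and Yin, 2022), whereas here the graph is the unknown. We exchange disagreement regions between two independent samples, as in van den Berg (1993). Exchanging parts of labeled trees also underlies the history DAG of Dumm et al. (2023). Our main estimate is a Peierls argument, in which large contours are cut up in the manner of the restricted Steiner trees of Borchers and Du (1997).

## 2 Mathematical setting

### 2.1 Background and notation

Taxa $X_1,\dots,X_N$ arrive in order, with aligned sequences $\psi_1,\dots,\psi_N\in\{A,C,G,T\}^S$. We write $d$ for Hamming distance. Under the Jukes–Cantor model, a branch of length $l$ turns a sequence into a given sequence at distance $d$ with probability
$$
\mathsf P_l(d)=\Big(\frac{1-e^{-4l/3}}4\Big)^{d}\Big(\frac{1+3e^{-4l/3}}4\Big)^{S-d}.
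$$
The prior is uniform on unrooted binary topologies, with independent exponential branch lengths of rate $\beta$. For $n\ge3$, let $\bar\pi_n$ be the posterior on topologies and branch lengths given $\psi_1,\dots,\psi_n$.

We fix $\delta\in(0,1]$ and an integer $B\ge1$. Throughout, $\Lambda$ is an integer and
$$
N\le S^B,\qquad 1\le\beta\le S,\qquad \log_2S\le\Lambda\le S^\gamma,\qquad L=\Lambda^2. \tag{2.1}
$$
Here $\gamma>0$ is sufficiently small and $S$ is sufficiently large, in terms of $\delta$ and $B$ only.

### 2.2 Densely sampled data

The data come from a rooted genealogy of the taxa, with *mutation events* marked on its branches. Each event changes the letter at one site. Cutting the genealogy at all events leaves components that we call *clones*. We condition on the genealogy, the positions of the events, the root sequence and the order of arrival. These are arbitrary, subject to the following condition.

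**Assumption 2.1 (Dense sampling).** Each taxon after the first is separated from some earlier taxon by at most $\Lambda$ events. For each clone, the taxa in it and the events bordering it number at most $\Lambda$ in total.

The only randomness we use is in the outcomes of the events.

**Assumption 2.2 (Dispersed mutations).** Given the outcomes of all other events that do not descend from it, an event hits any specified site with probability at most $S^{-\delta}$.

Jukes–Cantor data satisfy Assumption 2.2 with $\delta=1$. Smaller values allow rate variation among sites that the inference model ignores. The next lemma, proven in the Appendix, gives a standard example for Assumption 2.1.

**Lemma 2.3.** Start an outbreak from one infection and run it for time $O(\log S)$. Let each infection transmit, end, be sampled and mutate at constant rates $\lambda,\mu,\nu,\theta$, with $\theta>\lambda-\mu$. Outside an event of any prescribed inverse polynomial probability, $N=S^{O(1)}$ and Assumption 2.1 holds with $\Lambda=O(\log S)$ for every order of arrival.

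### 2.3 Haplotype trees

We will work with trees that carry ancestral sequences and in which edges without change have been contracted. We need notation for parts of such trees.

A *fragment* is a tree whose vertices are labeled by sequences, with adjacent labels distinct, together with named *ports* attached to its vertices. A port is either a taxon or a stub, which stands for an edge leaving the fragment. Each port has a prescribed sequence, and must be attached to a vertex with that label. The *degree* of a vertex counts both edges and ports. Every vertex without a taxon must have degree at least three.

A *haplotype tree* is a fragment whose ports are $X_1,\dots,X_n$. Any subtree of a fragment is again a fragment. Distinct edges of a fragment induce distinct bipartitions of its ports, with both sides nonempty. By the splits equivalence theorem (Semple and Steel, 2003, Theorem 3.1.4), a tree with this property, including the positions of its ports, is determined by these bipartitions.

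A *mutation* of a fragment is an edge together with a site at which its two labels differ. Let $d_e$ be the number of mutations on the edge $e$. Let $\operatorname{rep}(F)$ be the number of mutations of $F$ whose site changes more than once in $F$.

Put
$$
k(d)=\int_0^\infty\beta e^{-\beta l}\,\mathsf P_l(d)\,dl,\qquad \kappa(d)=\frac{k(d)}{k(0)}\mathbf 1\{d\le L\}.
$$
Let $c(j)=(2j-5)!!$ for $j\ge3$, and $c(j)=1$ otherwise. The *weight* of a fragment is
$$
w(F)=\prod_e\kappa(d_e)\prod_v c(\deg v).
$$
A *filling* of a set of ports is a fragment with those ports. A *random filling* is chosen with probability proportional to weight. We write $Z(F)$ for the total weight of the fillings of the ports of $F$. For the ports $X_1,\dots,X_n$, we denote the total weight by $Z_n$ and the law of a random filling by $\pi_n$.

To *decorate* a haplotype tree, resolve each vertex into a uniformly random binary tree on its incident edges and taxa. Then give each resulting edge $e$ a length with density proportional to $e^{-\beta l}\mathsf P_l(d_e)$. All these choices are independent.

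**Lemma 2.4.**

1. For $1\le d\le L$, we have $\dfrac1{6S}\le\dfrac{\kappa(d)}{\kappa(d-1)}\le\dfrac{48L^2}{S}$.
2. Under Assumption 2.1, a decorated sample from $\pi_n$ is within total variation distance $S^{-\Lambda}$ of $\bar\pi_n$. The quantity
$$
4^{-S}k(0)^{2n-3}Z_n/(2n-5)!! \tag{2.2}
$$
equals the marginal likelihood up to relative error $S^{-\Lambda}$.

The proof is in the Appendix. We count real arithmetic operations and random draws at unit cost. The numbers $k(0),\dots,k(L)$ and the corresponding one-dimensional length distributions do not depend on the data, and we take them as given.

## 3 Online phylogenetic inference via local grafting

### 3.1 Seams and pieces

Let $G$ and $G'$ be fragments with the same ports, or haplotype trees on $n$ and $n+1$ taxa. The *signature* of an edge consists of its bipartition of the common ports and the label of its end on each side. A *seam* is an edge of $G$ and an edge of $G'$ with the same signature. We identify these two edges. Cutting all seams divides each tree into *pieces*.

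**Lemma 3.1 (Exchange).** The pieces of $G$ and $G'$ correspond one to one. Exchanging any corresponding pieces preserves the seams and the product $w(G)w(G')$.

For trees on $n$ and $n+1$ taxa, let $G[G']$ be obtained from $G$ by substituting the piece of $G'$ that contains $X_{n+1}$. If $G\sim\pi_n$ and $G'\sim\pi_{n+1}$ are independent, then $G[G']\sim\pi_{n+1}$.

*Proof.* Two edges of one tree can induce the same bipartition of the common ports only if they meet at the vertex where $X_{n+1}$ branches off. Their labels on a given side then differ, so signatures within a tree are distinct.

Contract the pieces of each tree and ignore $X_{n+1}$. The two resulting trees have the same bipartitions, so they are the same tree. This gives the correspondence. An exchange retains the degree of every vertex and the signature of every edge, so it preserves the seams and the product of weights. Exchanging the piece at $X_{n+1}$ is therefore an involution that preserves $\pi_n\otimes\pi_{n+1}$. ∎

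The lemma gives an exact update, but it requires an independent sample $G'$ from the new posterior. We will show that it suffices to simulate $G'$ near the new taxon.

### 3.2 The algorithm

A *particle* is a decorated haplotype tree $G$. It stores the mutations on each edge and a pointer from each taxon to its vertex. It starts as a single vertex carrying $X_1$. The update uses constants $r_1,R,h$, which are chosen in Section 5. Distances in a tree count edges.

When $\psi_{n+1}$ arrives, we do the following.

1. Find an earlier taxon $X_j$ with $d(\psi_j,\psi_{n+1})\le\Lambda^3$, and list the differences. This step is shared by all particles.
2. Start at the vertex of $X_j$. While some vertex within distance $r_1$ has a label strictly closer to $\psi_{n+1}$, move to such a vertex.
3. Let $P$ be the ball of radius $R$ about the final vertex. Draw a random filling of the ports of $P$ together with $X_{n+1}$, conditioned on $\operatorname{rep}\le h$. Let $G''$ denote $G$ with this filling in place of $P$.
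4. Replace $G$ by $G[G'']$, and decorate the substituted piece afresh.

Step 4 keeps only the piece at the new taxon and discards the other changes in the ball. This matters because the ball was chosen using $G$, so step 3 is not itself a Gibbs update.

For the marginal likelihood, we estimate $Z_{n+1}/Z_n$ by the ratio of the total weights of fillings with $\operatorname{rep}\le h$, with and without $X_{n+1}$. We multiply these ratios, starting from $Z_1=1$, and substitute in (2.2).

**Lemma 3.2.** Under Assumption 2.1, step 1 takes $O(S)$ operations per arrival and succeeds at all arrivals with probability at least $1-S^{-B-1}$. Suppose that there are at most $M$ ports and that their labels vary at no more than $M$ sites. For fixed $h$, the total weight of their fillings with $\operatorname{rep}\le h$ can be computed, and a random such filling drawn, in time polynomial in $M$.

The proof is in the Appendix.

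## 4 Characterizing how posterior trees differ from the true history

Let $H_n$ be the true haplotype tree of the first $n$ taxa. To form it, take the part of the genealogy that they span and contract the clones. Then suppress taxon-free vertices of degree two, and contract edges whose two labels agree.

When $N$ is much larger than $S$, almost every mutation of $H_n$ may be repeated somewhere. Repeats are nevertheless rare within small subtrees. In the next definition, $\gamma_0>0$ is a sufficiently small absolute constant.

**Definition 4.1.** Let $\max(L,m,10^4)\le\Delta\le S^{\gamma_0}$. A fragment of positive weight with at most $2^\Delta$ ports is *$(\Delta,m)$-regular* if:

* (R1) the vertices with any given label have total degree at most $\Delta$;
* (R2) vertices whose labels differ at no more than $\Delta^5$ sites are within distance $\Delta^6$;
* (R3) each subtree with $q\le\Delta^{11}$ edges has $\operatorname{rep}\le m+q/1000$.

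**Lemma 4.2.** There is an integer $m=m(\delta,B)$ with the following property. Fix $R_0$, and take $\gamma$ small enough and $S$ large enough in terms of $\delta,B,R_0$. Under Assumptions 2.1 and 2.2, with probability at least $1-S^{-B}$, every $H_n$ is $(\Delta,m)$-regular for $\Delta=\Lambda^m$. Moreover, every ball of radius $R_0$ in $H_n$, and every path with at most $\Delta^6$ edges, has $\operatorname{rep}\le m$.

Now let $A$ and $F$ be fragments with the same ports. A mutation of one is *shared* if the other has a mutation with the same bipartition, the same site, and the same letter on each side. The *size* $\sigma(A,F)$ is the total number of edges and unshared mutations in $A$ and $F$. The following lemma is our main estimate.

**Lemma 4.3.** Let $A$ be a subtree with $a$ edges of a $(\Delta,m)$-regular fragment. Put $\rho(A)=\operatorname{rep}(A)$ if $a\le250m$, and $\rho(A)=0$ otherwise. Then
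$$
\sum_F\frac{w(F)}{Z(A)}\,S^{\sigma(A,F)/100}\le S^{2\rho(A)-(a+1)/400},
$$
where the sum is over fillings $F$ of the ports of $A$ that have no seam with $A$ and satisfy $\sigma(A,F)>0$.

Both lemmas are proven in the Appendix. The idea of the second is that destroying all seams requires proportionally many extra mutations, and each costs a factor of about $1/S$.

**Theorem 4.4 (Local rigidity).** Let $H$ be $(\Delta,m)$-regular, and let $G$ be a random filling of its ports. Let $\mathcal V$ be a subtree of $H$ with at most $S^{1/1000}$ vertices whose $250m$-neighborhood has $\operatorname{rep}\le m$. Let $\sigma_{\mathcal V}$ be the total size of the pairs of corresponding pieces whose part in $H$ meets $\mathcal V$. Then
$$
\Pr(\sigma_{\mathcal V}>t)\le2S^{2m-t/100}.
$$

*Proof.* Let $A_1,\dots,A_j$ be disjoint subtrees of $H$. Given that $G$ contains all their boundary edges, the corresponding parts of $G$ are independent random fillings. So the probability that $(A_1,F_1),\dots,(A_j,F_j)$ all occur as pairs of pieces is at most $\prod_i w(F_i)/Z(A_i)$.

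If all the $A_i$ meet $\mathcal V$, then $\sum_i\rho(A_i)\le m$. Also, a vertex lies in at most $\Delta^{2a}$ subtrees with $a$ edges. Summing over the possible families of pairs of positive size, Lemma 4.3 gives
$$
\mathbb E\,S^{\sigma_{\mathcal V}/100}\le S^{2m}\Big(1+\sum_{a\ge0}\Delta^{2a}S^{-(a+1)/400}\Big)^{|\mathcal V|}\le2S^{2m}.
$$
The result follows from Markov's inequality. ∎

The bound does not grow with the radius of $\mathcal V$. This will let us choose $R$ much larger than the total amount of disagreement inside a ball of radius $R$.

## 5 Accuracy and cost of online grafting

**Theorem 5.1 (Online maintenance of the posterior).** For every $\delta$ and $B$ there are constants $\gamma>0$, $C$, $S_0$, $r_1$, $R$ and $h$ with the following property. Suppose that $S\ge S_0$ and that (2.1) and Assumptions 2.1 and 2.2 hold. With probability at least $1-S^{-B}$, the sequences are such that:

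1. for every $3\le n\le N$, the law of a particle is within total variation distance $S^{-B}$ of $\bar\pi_n$, and the joint law of $K$ particles is within $KS^{-B}$ of $\bar\pi_n^{\otimes K}$;
2. each arrival takes $O(S)+K\Lambda^C$ operations;
3. with probability at least $1-S^{-B}$, all the marginal likelihood estimates from a given particle have relative error at most $S^{-B}$.

An update that would exceed the time bound is stopped and counted as a failure. Such failures are included in the error bounds.

*Proof.* Take $m$ and $\Delta$ from Lemma 4.2, and put
$$
\varepsilon=S^{-2B-1},\qquad t=100(2m+3B+2),\qquad m'=m+2t,\qquad t'=100(2m'+3B+2),
$$
$$
h=m'+2t',\qquad r_0=t+2m+1,\qquad r_1=(t+1)r_0.
$$
In Steps 1–4 and 6, $O(1)$ denotes a bound that depends on these constants but **not on $R$**. We choose $R$ large compared with all such bounds, then $R_0=3R+250m$, and then $\gamma$. Fix sequences for which the conclusion of Lemma 4.2 holds.

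Call a tree $G$ on $n$ taxa *typical* if it has positive weight and, for every ball of radius $3R$ in $H_n$, the pieces of $(H_n,G)$ meeting that ball have total size at most $t$. There are at most $2N$ such balls. By Theorem 4.4, a sample from $\pi_n$ is typical with probability at least $1-\varepsilon$. In Steps 1–4 we fix a typical $G$.

**Step 1: a comparison tree.** The new taxon joins the true genealogy at a single point. Hence $H_{n+1}$ is obtained from $H_n$ by replacing a subtree $W$ with at most one edge by a fragment with at most three edges.

Take the one or two pieces of $(H_n,G)$ that meet $W$, with the seam between them if there is one. In $G$ they form a subtree $Q$ with at most $t+1$ edges. Let $G^+$ be obtained by replacing $Q$ with the corresponding part of $H_{n+1}$, which has at most $t+4$ edges. All other edges of $G^+$ form seams with $G$. The pieces of positive size of $(H_{n+1},G^+)$ are pieces of $(H_n,G)$. The tree $G^+$ is used only in the analysis.

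**Step 2: the search ends within distance $r_1$ of $Q$.** Suppose that the current vertex $v$ is separated from $Q$ by at least $r_0$ seams of $(H_n,G)$. Let $(A,F)$ be its pair of pieces. At most $t$ sites carry unshared mutations. If we ignore those sites and contract the edges left without mutations, $A$ and $F$ become the same labeled tree. So some vertex $v^*$ of $A$ has a label within Hamming distance $t$ of the label of $v$.

Writing vertices for their labels, we have $d(v^*,\psi_{n+1})\le\Lambda^3+t$. By (R2) and Lemma 4.2, the path from $v^*$ to $X_{n+1}$ in $H_{n+1}$ has $\operatorname{rep}\le m$. Let $v'$ be the far end of the $r_0$-th seam on this path. At least $r_0-m$ unrepeated mutations precede $v'$, and at most $m$ repeated mutations follow it. Therefore
$$
d(v',\psi_{n+1})\le d(v^*,\psi_{n+1})-r_0+2m<d(v,\psi_{n+1}).
$$
As the end of a seam, $v'$ also occurs in $G$, within distance $r_1$ of $v$. So the search cannot stop at $v$. It stops after at most $\Lambda^3$ moves, within distance $r_1$ of $Q$.

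In particular $Q\subset P$. Let $P^+$ be the subtree of $G^+$ that corresponds to $P$. Its ports are those of $P$ together with $X_{n+1}$.

**Step 3: agreement near the new taxon.** Root all trees on $n+1$ taxa at the vertex of $X_{n+1}$. In two such trees, the paths from the root to a common edge contain the same common edges. This has the following consequence.

> (∗) Suppose that all but $j$ of the edges of $G_2$ of depth at most $r$ belong to $G_1$. Then a common edge of depth $i<r-j$ in $G_1$ has depth at most $i+j$ in $G_2$.

Call two trees *close* if each contains all but $O(1)$ of the edges of the other that have depth at most $R-O(1)$. By (∗), closeness is transitive, with larger constants. We use transitivity a bounded number of times.

Apply (∗) to $G^+$ and $H_{n+1}$ with $r=2R$ and $j=t$. Every vertex of $G^+$ of depth less than $2R-t$ then lies in a piece whose partner meets the ball of radius $2R$ about the root of $H_{n+1}$. These pieces have total size at most $t$, so $G^+$ is close to $H_{n+1}$. The same argument shows that every typical tree on $n+1$ taxa is close to $H_{n+1}$.

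The boundary edges of $P^+$ have depth $R\pm O(1)$. Hence all but $t$ of the edges and mutations of $P^+$ belong to a ball of radius $3R$ in $H_{n+1}$. The same holds for $P$ and $H_n$. Adding one mutation raises $\operatorname{rep}$ by at most two. So $P$ and $P^+$ have $\operatorname{rep}\le m'$ and total degree at most $\Delta^{4R}$. In particular, both are $(\Delta^{4R},m')$-regular.

Theorem 4.4, with $\mathcal V$ the whole fragment, now gives the following.

> (∗∗) With probability at least $1-\varepsilon$, a random filling of the ports of $P^+$ differs from $P^+$ in pieces of total size at most $t'$, and so has $\operatorname{rep}\le h$. The same holds for $P$.

**Step 4: the local filling gives the right graft.** Let $E$ be the event that a tree on $n+1$ taxa contains all boundary edges of $P^+$. Under $\pi_{n+1}(\cdot\mid E)$, the part inside these edges is a random filling. Draw independently
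$$
G'\sim\pi_{n+1},\qquad G''\sim\pi_{n+1}(\cdot\mid E).
$$
The tree $G[G'']$ depends only on that filling. By (∗∗), its law is within $\varepsilon$ of the law of the algorithm's output.

With probability at least $1-2\varepsilon$, the tree $G'$ is typical and the filling in $G''$ satisfies (∗∗). On this event $G'$, $G''$ and $G^+$ are pairwise close, and the boundary edges of $P^+$ have depth at least $R-O(1)$ in $G''$. All but $O(1)$ edges of $G^+$ form seams with $G$. Thus the piece of $G'$ at the root, relative to $G$, has at most $r_2=O(1)$ edges.

Now consider the pair $(G',G'')$. Exchange all its pieces that are separated from the root by at most $r_2$ seams. By Lemma 3.1, this is an involution preserving $\pi_{n+1}\otimes\pi_{n+1}$. Let $\widetilde G$ be the resulting tree that keeps the outer part of $G''$.

On the event above, $\widetilde G$ contains every vertex of $G'$ of depth at most $r_2$, with its incident edges. Hence $G[\widetilde G]=G[G']$. The edges removed from $G''$ have depth at most $r_2+O(1)$, so $\widetilde G\in E$. For every set $\mathcal A$ of trees, it follows that
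$$
\pi_{n+1}(E)\big(\Pr(G[G']\in\mathcal A)-2\varepsilon\big)\le\pi_{n+1}\{\widetilde G\in E:\ G[\widetilde G]\in\mathcal A\}=\pi_{n+1}(E)\Pr(G[G'']\in\mathcal A).
$$
We have $\pi_{n+1}(E)>0$ because $G^+\in E$. So the output of the algorithm is within total variation distance $3\varepsilon$ of $G[G']$.

**Step 5: accumulated error and cost.** Consider the ideal process that replaces $G$ by $G[G']$ at each arrival, using a fresh $G'\sim\pi_{n+1}$. By Lemma 3.1, its law at time $n$ is exactly $\pi_n$. Condition on successful outcomes of step 1 of the algorithm. By Step 4, a particle can be coupled to the ideal process so that they agree and are typical at all times, except with probability $4N\varepsilon$. Different particles are conditionally independent.

The update never examines decorations, so the retained and the new decorations have the correct conditional law. Lemmas 2.4 and 3.2 now prove the first claim.

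A typical tree has degrees at most $\Delta+t$ and at most $L$ mutations per edge. The search and the ball $P$ therefore involve a number of vertices and sites that is polynomial in $\Lambda$. Their labels are handled as lists of differences from $\psi_{n+1}$. The filling is drawn using Lemma 3.2, and seams need only be computed inside $P$. This proves the second claim.

**Step 6: the marginal likelihood.** Again fix a typical $G$. Let $E^-$ be the event that a tree on $n$ taxa contains the boundary edges of $P$. The total weight outside those edges is the same for $E$ and $E^-$, so
$$
\frac{Z_{n+1}\,\pi_{n+1}(E)}{Z_n\,\pi_n(E^-)}=\frac{Z(P^+)}{Z(P)}. \tag{5.1}
$$
Draw $(G_1,G_2)$ from $\pi_n\otimes\pi_{n+1}$, conditioned either on $G_1\in E^-$ or on $G_2\in E$. With probability at least $1-2\varepsilon$, the conditioned tree satisfies (∗∗) and the other tree is typical. Then all but $O(1)$ edges of $G^+$ of depth at most $R-O(1)$ are seams of $(G_1,G_2)$. This follows from Step 3, applied to $G_1^+$ when $G_1$ is the typical tree.

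Each boundary edge of $P^+$ therefore lies beyond a seam of $(G_1,G_2)$, as seen from the new taxon. Exchanging the piece at $X_{n+1}$ transfers all these edges to the tree with the other number of taxa. Since the exchange preserves $\pi_n\otimes\pi_{n+1}$,
$$
(1-2\varepsilon)\,\pi_n(E^-)\le\pi_{n+1}(E),\qquad(1-2\varepsilon)\,\pi_{n+1}(E)\le\pi_n(E^-).
$$
By (∗∗), the restriction $\operatorname{rep}\le h$ changes $Z(P)$ and $Z(P^+)$ by relative amounts at most $\varepsilon$. So (5.1) shows that each estimated ratio has relative error $O(\varepsilon)$. Multiplying at most $N$ ratios and applying Lemma 2.4 proves the third claim. ∎

## 6 Discussion

For densely sampled data, a posterior sample can be updated by examining and changing a small neighborhood of the new taxon. The particles need no weights and no resampling, so the path degeneracy of SMC does not arise. This confirms, in this regime, the suggestion of Dinh, Darling and Matsen that computation be concentrated where the new sequence is added. Theorem 4.4 also gives a posterior counterpart of the local deviations that Howard-Snyder et al. observed for parsimony.

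The result is asymptotic. The exponent $C$ from our proof is very large, and we do not claim that the algorithm is practical as written. We have treated a fixed substitution model and a fixed prior on unrooted trees. Clock models and unknown global parameters couple distant parts of the tree, so they fall outside the exchange argument. Very abundant genotypes and long isolated branches fall outside Assumption 2.1. Whether comparable update times are possible in those settings remains open.

## 7 Appendix

### Proof of Lemma 2.3

Let $T=O(\log S)$ be the duration. The expected number of events of all kinds is $O(Te^{\lambda T})=S^{O(1)}$, so Markov's inequality bounds $N$.

The expected number of samples with more than $\Lambda/2$ ancestral mutation events is at most $\nu Te^{\lambda T}\Pr(\mathrm{Poisson}(\theta T)>\Lambda/2)$. If there is no such sample, any two taxa are separated by at most $\Lambda$ events.

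The root and each mutation event start a clone. It evolves as a birth–death process with birth rate $\lambda$ and death rate $\mu+\theta>\lambda$. Its embedded random walk has negative drift, so its total number of events, including samplings, has an exponential tail. Taking $\Lambda$ to be a large multiple of $\log S$ and applying a union bound completes the proof. ∎

### Proof of Lemma 2.4

(1) The kernel $k(x,y)=k(d(x,y))$ is stochastic and satisfies the resolvent identity
$$
(\beta+S)\,k(x,y)=\beta\mathbf 1\{x=y\}+\tfrac13\sum_{y':\,d(y,y')=1}k(x,y').
$$
Hence $k(0)\ge1/(S+1)$, and $k(d)\ge k(d-1)/(6S)$ for $1\le d\le S$.

The integral defining $k(d)$ is the $d$-th moment of a measure on $[0,1]$, so $k$ is decreasing and log-convex. Also $k(2L)\le\binom S{2L}^{-1}\le(2L/S)^{2L}$. Thus, for $d\le L$,
$$
\frac{k(d)}{k(d-1)}\le\Big(\frac{k(2L)}{k(L)}\Big)^{1/L}\le\frac{4L^2}{S^2}\cdot6S\,(S+1)^{1/L}\le\frac{48L^2}S.
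$$

(2) Augment the posterior with ancestral sequences and integrate out the branch lengths. A labeled binary tree then has weight $\prod_e\bar\kappa(d_e)$, where $\bar\kappa=k/k(0)$. Exactly $\prod_vc(\deg v)$ such trees contract to a given haplotype tree. Both claims follow if the posterior probability that some $d_e$ exceeds $L$ is at most $S^{-\Lambda}$.

We have $\sum_yk(x,y)k(y,z)=\int\beta^2le^{-\beta l}\mathsf P_l(d(x,z))\,dl$. Splitting the integral at $\beta l=S^2$ bounds it by $S^2k(x,z)+(S^2+1)e^{-S^2}$. Since $k(x,z)\ge k(0)(6S)^{-S}$, we obtain
$$
\sum_y\bar\kappa(x,y)\bar\kappa(y,z)\le S^4\,\bar\kappa(x,z).
$$
Let $\bar Z(Y)$ be the total weight of labeled binary trees on a taxon set $Y$, with value one for a singleton. Let $\bar Z$ be its value for all $n$ taxa. Delete a long edge and suppress the resulting vertices of degree two. This bounds the weight of trees with a long edge by
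$$
\bar\kappa(L)\,(2NS^4)^2\sum_{Y|Y'}\bar Z(Y)\bar Z(Y'),
$$
where the sum is over bipartitions of the taxa.

By Assumption 2.1, each bipartition separates two taxa at Hamming distance at most $\Lambda$. Given trees on $Y$ and $Y'$, subdivide the pendant edges of these two taxa by vertices with the taxa's own labels, and join the new vertices. For a singleton, use the taxon itself. Each tree arises at most $2N$ times, so $\bar\kappa(\Lambda)\sum\bar Z(Y)\bar Z(Y')\le2N\bar Z$. By part (1), the probability of a long edge is at most $(2N)^3S^8(48L^2/S)^{L-\Lambda}\le S^{-\Lambda}$. ∎

### Proof of Lemma 3.2

For step 1 we use the coordinate sampling of Indyk and Motwani (1998). Choose $O(B\log S)$ random sets of sites, including each site independently with probability $1/\Lambda$. For each set, store the restrictions of earlier sequences in a trie. Return any earlier taxon that agrees with the new sequence on one of the sets.

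A sequence within distance $\Lambda$ agrees on a given set with probability at least $1/4$. A sequence beyond distance $\Lambda^3$ agrees with probability at most $e^{-\Lambda^2}$. The sets have total size $O(S)$ except with exponentially small probability. A union bound proves the first claim.

For the second claim we guess the repeated sites, as in algorithms for near-perfect phylogeny (Fernández-Baca and Lagergren, 2003). Let $V$ be the set of sites that vary among the ports. Let $J$ be the set of sites that change more than once in the filling, so $|J|\le h$. Enumerate $J\cap V$ and $|J\setminus V|$. By symmetry of sites and letters, all choices of $J\setminus V$ contribute equally. We count them by a binomial coefficient and, when sampling, choose one uniformly.

Each site of $V\setminus J$ changes exactly once, and no other site outside $J$ changes. Contracting the edges with no mutation outside $J$ must therefore give the tree $T^0$ whose bipartitions are those of the sites in $V\setminus J$. Its labels outside $J$ are determined. We discard $J$ if no such tree exists.

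A filling is obtained by replacing each vertex of $T^0$ by a tree with at most $h$ edges, giving the new vertices words on $J$, and distributing the incident edges and ports among them. We sum over these choices from the leaves of $T^0$ upward. The state at an edge records the word at its upper end and the number of changes so far at each site of $J$.

At a vertex, enumerate the boundedly many replacement trees with numbered vertices and words. Attach the ports and incident edges one at a time, recording the degrees of the at most $h+1$ new vertices. These records determine all weights and validity conditions. The vertices of a filling are distinguishable by their positions relative to the ports, so we divide by $j!$ for a replacement with $j$ vertices. At the root, keep the states in which every site of $J$ changes at least twice, with at most $h$ changes in total.

All tables have size polynomial in $M$, and tracing back through them gives a sample. ∎

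### Proof of Lemma 4.2

Let $T_n$ be the tree obtained in the construction of $H_n$ just before the last contraction. It has at most $2N$ vertices, all of degree at most $\Lambda$. Each edge carries between $1$ and $\Lambda$ events, because an arrival can only subdivide an edge and add a pendant edge with at most $\Lambda$ events. Put $m_0=\lceil4(4B+1)/\delta\rceil$ and $m=2m_0$.

Call an event *repeated* within a set of events if another event of the set hits the same site. Reveal a fixed set of $M\le S^{\delta/4}$ events, ancestors first. If at least $j$ are repeated, then at least $j/2$ hit a previously used site. By Assumption 2.2, this has probability at most
$$
(M^2S^{-\delta})^{j/2}\le S^{-\delta j/4}.
$$
The tree $T_n$ has at most $2N\Lambda^{2q}$ subtrees with $q$ edges, and at most $4N^2$ paths. For small $\gamma$, a union bound shows that the following hold for all $n$, except with probability $O(S^{-B-1})$:

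* (a) each subtree with $q\le\Delta^{12}$ edges has at most $m_0+q/2000$ repeated events;
* (b) each path with at most $\Delta^{12}$ edges, and each ball of radius $m_0(R_0+1)$, has at most $m_0$ repeated events.

Next, put $D=\Delta^5$ and take two vertices more than $\Delta^6$ edges apart. One of them is separated from their most recent common ancestor by at least $3D$ events. Consider the last $3D$ events on that lineage, and condition on all events that are neither among them nor descended from them. This fixes the label of the other vertex.

If the two labels end within distance $D$, the distance is at most $4D$ throughout these events. Moreover, at least $D$ of the events must hit a site of current disagreement, since every other event increases the distance. This has probability at most $2^{3D}(4DS^{-\delta})^D$. After a union bound we may also assume:

* (c) vertices whose labels are within distance $\Delta^5$ are at most $\Delta^6$ edges apart.

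It remains to pass from $T_n$ to $H_n$. Edges have at most $\Lambda$ mutations, so the weight is positive. Also $N\le2^\Delta$, and (c) gives (R2).

On a path between two equal labels, every event is repeated. By (b) and (c), such a path has at most $m_0$ edges. So the vertices with a given label have total degree at most $\Lambda^{m_0+2}\le\Delta$, which is (R1).

Each contracted edge carries at least two repeated events. By (b), each vertex of $H_n$ therefore comes from at most $m_0$ vertices of $T_n$. The claims about balls and paths now follow from (b).

Finally, a subtree of $H_n$ with $q\le\Delta^{11}$ edges comes from a subtree of $T_n$ with $q'\le\Delta^{12}$ edges. By (a), $2(q'-q)\le m_0+q'/2000$, so $q'\le2q+m_0$. Applying (a) again gives (R3). ∎

### Proof of Lemma 4.3

All implied constants in this proof are absolute. We consider only fillings $F$ of positive weight. Let $f$ be the number of edges of $F$. Root $F$ at the vertex of a fixed port, and order the children of every vertex. We correct for this ordering in Step 6.

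**Step 1: dividing $F$ into chunks.** If $f\le3\Delta^3$, let $F_1=F$ be the only chunk. Otherwise, partition its edges into subtrees $F_1,\dots,F_p$ with between $\Delta^3$ and $3\Delta^3$ edges each. To do so, take a lowest vertex with at least $\Delta^3$ edges below it, and collect its child branches until they contain that many edges. Remove them, and repeat while more than $3\Delta^3$ edges remain. Ties are broken by the ordering, so the partition depends only on the ordered shape of $F$.

A *joint* is a vertex in more than one chunk. There are at most $2(p-1)$ incidences between joints and chunks. Vertices without ports have degree at least three, and there are at most $2^\Delta$ ports. So each joint is within $\Delta$ edges of a port. Choose one such port as its *proxy*. The labels of a joint and its proxy differ at no more than $\Delta^2$ sites.

The *terminals* of $F_i$ are the ports at its vertices and the proxies of its joints. Let $A_i$ be the smallest subtree of $A$ containing them. By (R1) there are at most $\Delta^5$ terminals. Their labels are pairwise within distance $\Delta^5$, so (R2) shows that $A_i$ has at most $\Delta^{11}$ edges. Chunks that meet share a terminal. Thus the union of the $A_i$ is connected and contains every port, so it is all of $A$.

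**Step 2: pairing mutations.** For a chunk $i$ and a site $s$, let $\alpha$ and $\phi$ be the numbers of changes of $s$ in $A_i$ and $F_i$. Call $(i,s)$ *exceptional* if $\alpha\ge2$, or if $s$ distinguishes a joint of $F_i$ from its proxy. Let $Y$ be the sum of $\max(\alpha,1)$ over exceptional pairs. Then
$$
Y\le\sum_i\operatorname{rep}(A_i)+2(p-1)\Delta^2. \tag{7.1}
$$

If $(i,s)$ is not exceptional, each terminal has the same letter at $s$ as the vertex of $F_i$ that it represents. Each leaf of $A_i$ carries a terminal, and each leaf of $F_i$ is represented by one. Hence $(\alpha,\phi)$ is $(0,0)$, or is $(1,1)$, or satisfies $\alpha\le1$ and $\phi\ge2$.

Call a nonexceptional pair of type $(1,1)$ *simple*. We *pair* its two mutations if the edge $e$ of $A_i$ involved belongs to no other $A_j$.

Paired mutations are shared. To see this, note that their two edges divide the terminals of $F_i$ in the same way, according to the letter at $s$. Any port not at a vertex of $F_i$ is linked to a joint of $F_i$ by a path through other chunks. The corresponding subtrees $A_j$ connect this port to the proxy of that joint without using $e$. So the two edges divide all ports in the same way.

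Let $u$ and $u'$ be the numbers of unpaired mutations in $A$ and $F$, and put $U=u+u'$. Call $(i,s)$ *free* if $\alpha=0<\phi$, and let $z\le u'$ be the number of free pairs. Let $\Phi$ be the sum of $\phi$ over pairs that are not simple. Finally, put $D=\sum_{e\in A}(n_e-1)d_e$, where $n_e$ counts the $A_i$ containing $e$.

The quantity $\phi-\alpha-\mathbf 1\{\text{free}\}$ is zero for a simple pair. It is at least $\phi/2$ for every other nonexceptional pair, and at least $\phi/2-\max(\alpha,1)$ for an exceptional pair. Summing gives
$$
u'-u-z\ge D+\Phi/2-Y. \tag{7.2}
$$
At most $2D$ simple pairs were left unpaired, so $u'\le\Phi+2D$. Hence $u'-u-z\ge u'/2-Y$. This implies $U\le3u'/2+Y$, and therefore
$$
u'-u-z\ge(U-4Y)/3. \tag{7.3}
$$

**Step 3: having no seams forces many unpaired mutations.** Call an edge of $A$ and an edge of $F$ *twins* if they carry a paired mutation. Twins induce the same bipartition, so each edge has at most one twin. Call twins *pure* if all mutations on both edges are paired. Every other edge has an unpaired mutation, or has a twin that does. So at most $2U$ edges are not in pure twins.

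Pure twins carry the same changes but are not a seam, so their labels differ at both ends. Cut both trees along all pure twins. The resulting blocks correspond to each other and form a tree of blocks.

Consider a block that is incident to a cut and is a single vertex in both $A$ and $F$. Its two labels differ, so it has no port, and it has degree at least three in the tree of blocks. Every other block incident to a cut contains one of the at most $2U$ remaining edges. A tree with $j$ vertices of degree at most two has at most $2j$ edges, so there are at most $4U$ pure twin pairs. Consequently
$$
a+f\le10U,\qquad U\ge1,\qquad \sigma(A,F)\le11U. \tag{7.4}
$$

**Step 4: exceptional sites are few.** By (7.2), $D\le U+Y$. So the $A_i$ have at most $a+D\le11U+Y$ edges in total. Also $p-1\le10U/\Delta^3$. Then (7.1) and (R3) give
$$
Y\le m+\frac{30U}{\Delta}+\frac{11U+Y}{1000},\qquad\text{and hence}\qquad Y\le2m+\frac U{50}.
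$$
If $U\ge25m$, it follows that $Y\le U/10$. If $U<25m$, then $a,f<250m$, there is a single chunk, and $Y=\operatorname{rep}(A)=\rho(A)$. In both cases, (7.3) yields
$$
u'-u-z\ge U/5-2\rho(A). \tag{7.5}
$$

**Step 5: counting labeled trees.** Fix $f,u,u',z$, and forget where the ports of $F$ are attached. We claim that at most $\Delta^{O(U)}S^z$ ordered labeled trees arise. Each is determined by the following information.

* Its ordered shape, with at most $4^f$ choices. This also determines the chunks.
* The subtrees $A_i$, if $p>1$. Specify a vertex of each, and a walk that traverses each of its edges twice. There are at most $(a+1)^p\Delta^{2(11U+Y)}=\Delta^{O(U)}$ choices. Here we use $a+1\le2^{\Delta+1}$, $p-1\le f/\Delta^3$ and $Y\le U/10$.
* For each edge of $F_i$, its twin in $A_i$, if any. There are at most $(\Delta^{11}+1)^f$ choices.
* The set of unpaired mutations of $A$, with at most $(a\Delta)^u/u!\le e^a\Delta^u$ choices.
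* The free sites of each chunk, with at most $2^{p+z}S^z$ choices.
* The number of unpaired mutations on each edge of $F$, with at most $2^{f+u'}$ choices.
* The site and new letter of each unpaired mutation of $F$. In chunk $i$, the site either changes in $A_i$ or is free for that chunk. So there are $\Delta^{O(u')}$ choices.

The root label is known, and this information determines every change below it. The claim follows from (7.4).

**Step 6: weights and the placement of ports.** Twins carry equal numbers of paired mutations. Lemma 2.4(1), applied once for each unpaired mutation, gives
$$
\prod_{e\in F}\kappa(d_e)\le\Delta^{O(U)}S^{u-u'}\prod_{e\in A}\kappa(d_e). \tag{7.6}
$$

Put $g(j)=(2j-1)!!$, with $g(0)=1$, so that $c(j)\le g(j)$. Let $e_v$ be the number of edges of $F$ at $v$, and let $b_y\le\Delta$ be the number of ports with label $y$. Attaching a port to a vertex of current degree $j$ multiplies $g(j)$ by $2j+1$.

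Consider the vertices of $F$ labeled $y$, and let $s_y$ be the sum of $2e_v+1$ over them. Attaching the $b_y$ ports one at a time shows that the sum of $\prod_v g(\deg v)$ over all attachments is
$$
\prod_vg(e_v)\prod_{j=0}^{b_y-1}(s_y+2j)\le(2\Delta+1)^{s_y}\,g(b_y)\prod_vg(e_v).
$$
The inequality holds because the product over $j$ equals $g(b_y)$ when $s_y=1$, and raising $s_y$ by two multiplies it by at most $2b_y+1$.

Put $\omega=\prod_v\max(e_v-1,0)!$. We have $\sum_ys_y=5f+1$, and $g(j)\le4^j(j-1)!$ for $j\ge1$. Therefore
$$
\sum_{\text{attachments}}\ \prod_{v\in F}c(\deg v)\le\Delta^{O(U)}\,\omega\prod_yg(b_y). \tag{7.7}
$$

To bound $Z(A)$ from below, choose one vertex of $A$ for each label $y$. From every other vertex with that label, move to it all ports in excess of two. The result is still a filling. If $j_y$ vertices have label $y$, the chosen one now has at least $b_y-2j_y+2$ ports, so it contributes at least $g(b_y)(2\Delta)^{-2j_y}$. Hence
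$$
Z(A)\ge(2\Delta)^{-2(a+1)}\prod_{e\in A}\kappa(d_e)\prod_yg(b_y). \tag{7.8}
$$

A filling has no nontrivial automorphism fixing its ports, so it has at least $\omega$ distinct orderings. We may therefore sum over ordered fillings and divide each term by $\omega$, which cancels that factor in (7.7). Combining Step 5 with (7.4)–(7.8), the terms with given $f,u,u',z$ contribute at most
$$
\Delta^{O(U)}S^{z+u-u'}S^{11U/100}\le S^{2\rho(A)}\,\Delta^{O(U)}S^{-9U/100}.
$$
For each $U$ there are $O(U^3)$ choices of $f,u,u',z$. When $\gamma_0$ is small enough, the sum over $U\ge\max(1,a/10)$ is at most
$$
S^{2\rho(A)-\max(1,a/10)/20}\le S^{2\rho(A)-(a+1)/400}.\qquad∎
$$
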